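\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}_\infty}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cvd}{\hfill$\Box$}

\title{\bf The optimal number of dual iterations for hierarchical\\ model predictive control with given coupled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

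\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many dual iterations hierarchical model predictive control needs to deliver a feasible and nearly optimal input sequence. The answer holds for each matrix of coupled constraints separately. It is the smallest $k$ for which a Kolmogorov width of order $k$ is at most $c\sqrt{k}$, where $c$ is the constraint tightening, and it can be estimated off-line by convex programming. The upper bound is attained by a new coordinator that uses primal averaging and tolerates inexact local solutions. The lower bound applies to every deterministic coordinator that learns a convex cost through responses to prices, even if it is given a Slater vector. For a shared output of relative degree $p$ and strongly convex costs, the count grows like $c^{-1/(2p+2)}$ until it reaches the horizon length, whereas fast dual gradient bounds grow like $c^{-1/2}$.
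\end{abstract}

\section{Introduction}

In hierarchical Model Predictive Control (MPC) based on dual decomposition, a coordinator puts prices on the coupled constraints and the local controllers answer with input plans. Each exchange involves the whole plant, and only a limited number of them fit into a sampling period. The plan applied at the end must nevertheless satisfy the constraints. Doan, Keviczky and De Schutter \cite{DKD} achieved this by tightening the constraints by an amount $c$ and averaging the plans produced by a subgradient method \cite{NO}. Their number of iterations is known in advance, and it is of order $c^{-2}$ when the cost tolerance is proportional to $c$. For strongly convex costs, fast dual gradient methods reduce the order to $c^{-1/2}$ \cite{NN,PB}, with a constant that can be improved by preconditioning \cite{GB}. Tightening rules with closed-loop guarantees were developed in \cite{GR,RPB,KMA}.

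These results certify particular algorithms. They do not tell a designer how many iterations the constraints of a given plant require. Known lower bounds use specially constructed constraint matrices \cite{KY} or classes of functions defined by a norm \cite{NY,GN}, and a general version of the latter is expressed by a fat-shattering dimension \cite{Sri}. Recently, nearly optimal rates were obtained for minimization over an $\ell_p$ ball with regularity measured in an $\ell_q$ norm \cite{BGMM,MBGM,Log}. These are the closest results to ours, since a Slater vector confines the prices to an $\ell_1$ ball. However, a norm bound discards the structure that the dynamics give to the constraint matrix, and we will see that this structure changes the exponent of $c$.

In this paper we find the optimal number $k^*$ of iterations for every constraint matrix $\Theta$. Up to logarithmic factors it equals
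\[
\kappa=\min\{k\ge1:\ d_k(\Theta\Vc_k)\le c\sqrt k\},
\]
where $d_k$ is the Kolmogorov width in the maximum norm and $\Vc_k$ is an explicit set of input variations (Theorem~\ref{thm_main}). In words, about $k$ iterations suffice exactly when the effect of these variations on the constraints can be described by $k$ aggregate quantities, with an error of about $c\sqrt k$. The logarithmic factors do not involve the number of decision variables, and no sparsity or rank condition is imposed. The upper bound comes from a coordinator that acts as a cutting-plane method on the aggregates and as an entropic method on the remainder, in such a way that the two iteration counts add. The main step is the converse: when no good aggregation exists, we extract from $\Theta$ itself a problem that is hard for every coordinator.

Section~\ref{sec_problem} defines the problem and the numbers $k^*$ and $\kappa$. Section~\ref{sec_alg} presents the coordinator. In Section~\ref{sec_prop} we prove feasibility, the two bounds on $k^*$, and the closed-loop properties. Section~\ref{sec_eval} shows how to evaluate the count, and Section~\ref{sec_conc} concludes. Two longer proofs are given in the Appendix.

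\section{Problem description}\label{sec_problem}

\subsection{MPC problem}

Consider $M$ interconnected linear subsystems with aggregate model $x_{k+1}=Ax_k+Bu_k$. The local input constraints are hyperboxes, which we normalize to unit boxes. At the current state $x_0$, the MPC problem with horizon $N$ is
\begin{equation}\label{eq_mpc}
\begin{aligned}
\min\quad&\sum_{k=0}^{N-1}\big(x_k^TQx_k+u_k^TRu_k\big)+x_N^TPx_N\\
\text{s.t.}\quad&x_{k+1}=Ax_k+Bu_k,\quad F_xx_k+F_uu_k\le b_k,\quad\|u_k\|_\infty\le1,\quad 0\le k<N,\\
&F_{\rm f}x_N\le\one,
\end{aligned}
\end{equation}
with $Q,R,P\succ0$. Elimination of the states gives a problem of the form
\begin{equation}\label{eq_opt}
f^*=\min\{f(\ub):\ g(\ub)=\Theta\ub+\tau\le0,\ \ub\in\Omega\},\qquad\Omega=[-1,1]^n.
\end{equation}
The matrix $\Theta\in\rr^{m\times n}$, with rows $\Theta_j$, is fixed by the plant and its constraints. The cost $f$ and the vector $\tau$ change with the state. We allow any $\Theta$ and general convex costs. Write $\|v\|_\Sigma^2=v^T\Sigma v$.

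\begin{assumption}\label{asm_cost}
The cost $f$ is continuous on $\Omega$, and $f-\|\cdot\|_\Sigma^2$ is convex for a known diagonal matrix $\Sigma\succeq0$.
\end{assumption}

\begin{remark}
The choice $\Sigma=0$ covers all continuous convex costs. For \eqref{eq_mpc}, any diagonal $\Sigma$ with $0\preceq\Sigma\preceq\operatorname{diag}(R,\dots,R)$ is valid.
\end{remark}

\subsection{The tightened problem}

For $c>0$, put $g'=g+c\one$, and let $f'^*$ be the value of \eqref{eq_opt} with $g'$ in place of $g$. The Lagrangian and the dual function of this problem are
\[
\Lc(\ub,\mu)=f(\ub)+\mu^Tg'(\ub),\qquad q(\mu)=\min_{\ub\in\Omega}\Lc(\ub,\mu),\qquad\mu\ge0.
\]

\begin{assumption}\label{asm_mult}
The tightened problem is feasible. For a known $\Lambda>0$, there is a $\mu^*\ge0$ with $q(\mu^*)=f'^*$ and $\|\mu^*\|_1\le\Lambda$.
\end{assumption}

\begin{remark}\label{rem_slater}
Suppose that $f\ge0$ and that $\bar\ub\in\Omega$ satisfies $g(\bar\ub)\le-\gamma\one$ with $\gamma>c$. Then a multiplier $\mu^*$ exists by Slater's condition. The inequality $0\le q(\mu^*)\le\Lc(\bar\ub,\mu^*)$ gives $\|\mu^*\|_1\le f(\bar\ub)/(\gamma-c)$, as in \cite{NO}.
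\end{remark}

We call $\ub\in\Omega$ \emph{acceptable} if
\begin{equation}\label{eq_acc}
g(\ub)\le0\quad\text{and}\quad f(\ub)\le f'^*+\Lambda c.
\end{equation}
Evaluating $\Lc(\cdot,\mu^*)$ at a solution of \eqref{eq_opt} gives $f'^*\le f^*+\Lambda c$. An acceptable plan is thus exactly feasible and costs at most $f^*+2\Lambda c$.

\subsection{The number of iterations}

\begin{definition}\label{def_kstar}
A \emph{coordinator} is a deterministic procedure that knows $\Theta,\tau,\Sigma,\Lambda$ and $c$. In each iteration it chooses a price $\mu\ge0$, based on all earlier answers, and receives a minimizer $\ub$ of $\Lc(\cdot,\mu)$ over $\Omega$ together with $f(\ub)$. At the end it outputs a point of $\Omega$. We denote by $k^*=k^*(\Theta,\Sigma,\Lambda,c)$ the least $k$ for which some coordinator outputs an acceptable plan after at most $k$ iterations, for all $(f,\tau)$ satisfying Assumptions~\ref{asm_cost} and~\ref{asm_mult} and all choices of minimizers.
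\end{definition}

Dual subgradient, fast gradient, bundle and cutting-plane methods all have this form. The output is not required to be an average of the answers.

The Kolmogorov width of a compact set $Y\subset\rr^m$ is
\[
d_k(Y)=\min_{\dim E\le k}\ \max_{y\in Y}\ \dist(y,E),
\]
where $E$ ranges over linear subspaces and $\dist$ is the distance in the maximum norm. Define
\begin{equation}\label{eq_kappa}
\Vc_k=\{v\in\Omega:\ \|v\|_\Sigma^2\le\Lambda c/k\},\qquad
\kappa=\min\{k\ge1:\ d_k(\Theta\Vc_k)\le c\sqrt k\}.
\end{equation}
The numbers $d_k(\Theta\Vc_k)$ are nonincreasing in $k$, and $\kappa\le m$. Throughout,
\[
L=\max\{c,\|\Theta_1\|_1,\dots,\|\Theta_m\|_1\},\qquad\ell=\ln(3m),
\]
and $C$ denotes an absolute constant whose value may change. We make no attempt to optimize constants.

\section{The proposed coordination algorithm}\label{sec_alg}

\subsection{The dual problem}

Dividing $f$, $\Sigma$ and $\Lambda$ by $2\Lambda$ changes neither $\Vc_k$ nor the acceptable plans. In this section and in Sections~\ref{sec_feas} and~\ref{sec_upper} we therefore take $\Lambda=1/2$. Prices are chosen in
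\[
\Mc=\{\mu\ge0:\ \|\mu\|_1\le1\}.
\]
The plans $\ub^{(i)}$ received so far define the Dantzig--Wolfe master problem \cite{DW}
\begin{equation}\label{eq_master}
\bar q=\max_{\mu\in\Mc}\min_i\Lc(\ub^{(i)},\mu)
=\min_{\lambda}\Big\{\sum_i\lambda_if(\ub^{(i)})+\Big\|\Big[g'\Big(\sum_i\lambda_i\ub^{(i)}\Big)\Big]^+\Big\|_\infty\Big\}.
\end{equation}
Here $\lambda$ ranges over probability vectors, and the equality is linear programming duality. An optimal $\lambda$ gives the \emph{primal average} $\hat\ub=\sum_i\lambda_i\ub^{(i)}$.

\subsection{The main algorithm}

Off-line, we fix a subspace $E\subset\rr^m$ with
\begin{equation}\label{eq_E}
\dim E=\kappa,\qquad\dist(\Theta v,E)\le c\sqrt\kappa\quad\text{for all }v\in\Vc_\kappa,
\end{equation}
and we set $\delta=c/(32\kappa)$. A \emph{response} to $\mu$ is any $\ub\in\Omega$ with $\Lc(\ub,\mu)\le q(\mu)+\delta$. The algorithm follows the pattern of accelerated level methods \cite{LNN,Lan}. It differs from them in the center $\nu(V)$, defined in Section~\ref{sec_center}, and in the test that decides between its two kinds of steps.

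\medskip\hrule
\begin{algorithm}\label{alg}
\textbf{Level method with aggregate centers}\rm
\begin{enumerate}
\item Obtain a response $\ub^{(0)}$ to $\mu=0$. Set $\bar\mu=0$ and $\underline q=f(\ub^{(0)})-\delta$, and compute $\bar q$.
\item If $\bar q-\underline q\le c/2$, output $\hat\ub$. Otherwise start a \emph{phase} with $\epsilon=(\bar q-\underline q)/4$, $h=\bar q-\epsilon$ and $V=\Mc$.
\item \textbf{Outer loop.} While $\bar q\ge h$ and $\underline q<h-2\epsilon$:
\begin{enumerate}
\item Set $\nu=\nu(V)$ and announce $\mu=\bar\mu+(\nu-\bar\mu)/\kappa$.
\item \textbf{Inner loop.} Obtain a response $\ub$ to $\mu$, and update $\bar q$.
\item Find the value $\beta$ and a saddle point $(\nu^+,v)$ of
\begin{equation}\label{eq_saddle}
\max_{\nu'\in\Mc}\ \min_{v'\in2\Omega}\ \Big\{\Lc(\ub,\nu')+(\nu'-\nu)^T\Theta v'+\frac\kappa2\|v'\|_\Sigma^2\Big\}.
\end{equation}
\item If $\beta\ge h-\epsilon$, make an \emph{ascent step}:
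\[
\bar\mu\leftarrow\bar\mu+(\nu^+-\bar\mu)/\kappa,\qquad\underline q\leftarrow\underline q+\epsilon/(2\kappa).
\]
Otherwise make a \emph{cut}:
\begin{equation}\label{eq_cut}
y=-\frac{\Theta v}{\epsilon+\frac\kappa2\|v\|_\Sigma^2},\qquad
V\leftarrow\{\mu'\in V:\ y^T(\mu'-\nu)\ge\tfrac12\}.
\end{equation}
\end{enumerate}
\item Return to step 2.
\end{enumerate}
\end{algorithm}
\hrule\medskip

\begin{remark}
The inner loop may use any distributed solver with a certified accuracy, such as the Jacobi iteration of \cite{DKD} under weak coupling or the parallel coordinate descent of \cite{NN}. The coordinator needs only $f(\ub)$ and $\Theta\ub$. Each subsystem can form its own part of $\hat\ub$ from the weights $\lambda$.
\end{remark}

\subsection{Outer loop: choice of the center}\label{sec_center}

Let $\Pi$ be the orthogonal projection onto $E$. With $\mu_0=1-\|\mu\|_1$, put
\[
\omega(\mu)=\ln(m+1)+\sum_{j=0}^m\mu_j\ln\mu_j .
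\]
On $\Mc$ this function takes values in $[0,\ell]$, and by Pinsker's inequality it is $1$-strongly convex for $\|\cdot\|_1$. Set $d=16\sqrt\kappa$ and $\chi=2560d^2$. For a polytope $V\subset\Mc$ with nonempty interior and $z\in\Pi V$, define
\[
\mu_V(z)=\arg\min\{\omega(\mu):\ \mu\in V,\ \Pi\mu=z\},\qquad\psi_V(z)=\chi\,\omega(\mu_V(z)).
\]
The center of $V$ is
\begin{equation}\label{eq_center}
\nu(V)=\frac1{Z(V)}\int_{\Pi V}\mu_V(z)e^{-\psi_V(z)}dz,\qquad Z(V)=\int_{\Pi V}e^{-\psi_V(z)}dz .
\end{equation}
Thus we average over the $\kappa$ aggregate coordinates and maximize entropy in all the others.

\begin{lemma}\label{lem_center}
Start from $V_0=\Mc$, and for $0\le i<T$ let $\nu_i=\nu(V_i)$ and $V_{i+1}=\{\mu\in V_i:y_i^T(\mu-\nu_i)\ge\frac12\}$. Suppose that, for some $\mu^\circ\in\Mc$ and all $i<T$,
\begin{equation}\label{eq_ycond}
\dist(y_i,E)\le d,\qquad\|y_i\|_\infty\le16L/c,\qquad y_i^T(\mu^\circ-\nu_i)\ge1.
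\end{equation}
Then $V_T$ has nonempty interior and $T\le C\kappa\ln(3mL/c)$.
\end{lemma}

The proof is in Appendix~\ref{app_center}.

\section{Properties of the algorithm}\label{sec_prop}

\subsection{Feasible primal solution}\label{sec_feas}

\begin{proposition}\label{prop_feas}
Under Assumptions~\ref{asm_cost} and~\ref{asm_mult}, Algorithm~\ref{alg} maintains $\underline q\le q(\bar\mu)$, and its output is acceptable.
\end{proposition}

\noindent\textbf{Proof:} The inequality holds after step 1. Let $\ub$ be a response to $\mu$, and let $\ub'\in\Omega$. Assumption~\ref{asm_cost}, applied at the midpoint of $\ub$ and $\ub'$, gives
\[
q(\mu)\le\tfrac12\Lc(\ub,\mu)+\tfrac12\Lc(\ub',\mu)-\tfrac14\|\ub'-\ub\|_\Sigma^2 .
\]
With $v'=\ub'-\ub\in2\Omega$, it follows that
\[
\Lc(\ub',\mu)\ge\Lc(\ub,\mu)-2\delta+\tfrac12\|v'\|_\Sigma^2 .
\]
An ascent step moves $\bar\mu$ to $\mu^+=\mu+(\nu^+-\nu)/\kappa$. Since $\Lc$ is affine in the price,
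\begin{align*}
\Lc(\ub',\mu^+)&\ge\Big(1-\frac1\kappa\Big)\Lc(\ub,\bar\mu)
+\frac1\kappa\Big(\Lc(\ub,\nu^+)+(\nu^+-\nu)^T\Theta v'+\frac\kappa2\|v'\|_\Sigma^2\Big)-2\delta\\
&\ge\underline q+\frac{\beta-\underline q}\kappa-2\delta\ \ge\ \underline q+\frac\epsilon{2\kappa}.
\end{align*}
The last step uses $\beta\ge h-\epsilon>\underline q+\epsilon$ and $\epsilon>c/8$. Minimizing over $\ub'$ proves the first claim.

At termination, let $r=\|[g'(\hat\ub)]^+\|_\infty$. By \eqref{eq_master}, convexity and weak duality,
\[
f(\hat\ub)+r\le\bar q\le\underline q+c/2\le f'^*+c/2 .
\]
This gives the cost bound in \eqref{eq_acc}. Moreover, $f'^*=q(\mu^*)\le f(\hat\ub)+r/2$. Hence $r\le c$, which means that $g(\hat\ub)\le0$.\cvd

\subsection{A sufficient number of iterations}\label{sec_upper}

\begin{proposition}\label{prop_upper}
Under Assumptions~\ref{asm_cost} and~\ref{asm_mult}, Algorithm~\ref{alg} stops after at most
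\begin{equation}\label{eq_kbar}
\bar k=C\kappa\,\ln(3mL/c)\,\ln(3L/c)
\end{equation}
iterations.
\end{proposition}

\noindent\textbf{Proof:} The tightened problem is feasible, so $g'\le2L\one$ on $\Omega$. The initial gap $\bar q-\underline q$ is therefore at most $2L+\delta\le3L$. The value $\bar q$ never increases and $\underline q$ never decreases. A phase starts with $\bar q=h+\epsilon$ and $\underline q=h-3\epsilon$, so it ends with a gap of at most $3\epsilon$. Hence there are at most $\lceil\log_{4/3}(6L/c)\rceil$ phases.

Each phase has at most $2\kappa$ ascent steps. To count its cuts, we verify \eqref{eq_ycond}. Write $y=-\Theta\tilde v$ with $\tilde v=v/(\epsilon+\frac\kappa2\|v\|_\Sigma^2)$. Since $\epsilon>c/8$,
\[
\|\tilde v\|_\infty\le\frac2\epsilon\le\frac{16}c,\qquad
\|\tilde v\|_\Sigma\le\frac1{\sqrt{2\kappa\epsilon}}\le\frac{16}c\sqrt{\frac c{2\kappa}} .
\]
Thus $\tilde v\in(16/c)\Vc_\kappa$. Together with \eqref{eq_E}, this gives the first two conditions.

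Whenever the phase continues, we have $\bar q\ge h$. A maximizer $\mu^\circ$ in \eqref{eq_master} then satisfies $\Lc(\ub,\mu^\circ)\ge h$ for every response received so far. For each earlier cut of the phase, the saddle point property in \eqref{eq_saddle} gives
\[
h+(\mu^\circ-\nu)^T\Theta v+\frac\kappa2\|v\|_\Sigma^2\le\beta<h-\epsilon .
\]
Hence $y^T(\mu^\circ-\nu)\ge1$. By Lemma~\ref{lem_center}, the next center is well defined, and at most $C\kappa\ln(3mL/c)$ cuts have been made in this phase. The bound \eqref{eq_kbar} follows.\cvd

\subsection{Optimality of the number of iterations}\label{sec_lower}

We return to general $\Lambda$. The following alternative is the core of the lower bound. Either the constraints can be aggregated, or there are many input variations whose effects on the constraints cannot cancel.

\begin{proposition}\label{prop_alt}
There is an absolute constant $C_1\ge1$ such that, for every $\Theta$, every integer $k\ge1$ and every $\eta>0$, at least one of the following holds:
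\begin{itemize}
\item[(a)] $d_{12k}(\Theta\Vc_k)\le C_1\eta\sqrt\ell$.
\item[(b)] There are $v_1,\dots,v_k\in\Vc_k$ such that
\[
\max_j\ \Theta_j\sum_{l=1}^k\lambda_lv_l\ \ge\ \frac{\eta}{C_1\sqrt{k\ell}}\,\|\lambda\|_1\qquad\text{for all }\lambda\in\rr^k .
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app_alt}. We turn case (b) into a hard problem by a primal version of the resisting oracle of \cite{NY,GN}.

\begin{proposition}\label{prop_hard}
Suppose that $v_1,\dots,v_k\in\frac13\Vc_k$ satisfy
\begin{equation}\label{eq_l1}
\max_j\ \Theta_j\sum_l\lambda_lv_l\ge14c\|\lambda\|_1\qquad\text{for all }\lambda\in\rr^k .
\end{equation}
Then $k^*\ge k$. This remains true if the coordinator is given a Slater vector that certifies $\Lambda$ as in Remark~\ref{rem_slater}.
\end{proposition}

\noindent\textbf{Proof:} By \eqref{eq_l1}, the $v_l$ are linearly independent. Put $\tau=-7c\one$ and $\vartheta=\Lambda c/k$, so that $\|v_l\|_\Sigma^2\le\vartheta/9$. We announce the Slater vector $\bar\ub=0$, its cost $f(0)=6\Lambda c$, and the fact that $f\ge0$. Consider a coordinator that uses at most $k-1$ iterations. We may assume that it uses exactly $k-1$.

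\emph{The answers.} When the price $\mu_t$ is announced, choose a vector $v_l$ not used before and a sign so that $z_t=\pm v_l$ minimizes $\mu_t^T\Theta z_t$. On $U_t=\conv\{z_1,\dots,z_t\}$ define $f_0=a+\|\cdot\|_\Sigma^2$, where $a$ is affine with $a(z_l)=l\vartheta$. Answer with a minimizer $\ub_t$ of $f_0(\ub)+\mu_t^T\Theta\ub$ over $U_t$, and with the value $f_0(\ub_t)$. Let $\hat\ub$ be the final output.

\emph{The cost.} One vector $v$ is still unused. Put $z_k=\pm(c/L)v$, with a sign to be chosen, and let $U=\conv\{0,z_1,\dots,z_k\}$. Extend $a$ to an affine function on $\rr^n$ with $a(z_k)=k\vartheta$ and $a(0)=6\Lambda c$. For a large $\Gamma>0$, define
\[
f(\ub)=f_0(\ub)+\Gamma\dist(\ub,U).
\]
This cost satisfies Assumption~\ref{asm_cost}.

We check that all answers are correct for either sign. Fix $t<k$ and $z\in\{z_{t+1},\dots,z_k,0\}$. The choice of $z_t$ gives $\mu_t^T\Theta z\ge\mu_t^T\Theta z_t$, and we have $a(z)\ge a(z_t)+\vartheta$. At any $\ub\in U$, the derivative of $f_0(\ub)+\mu_t^T\Theta\ub$ in the direction $z_t-z$ is therefore at most
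\[
-\vartheta+2\ub^T\Sigma(z_t-z)\le-\vartheta+\tfrac49\vartheta<0 .
\]
So a minimizer over $U$ puts no weight on $z$, and $\ub_t$ is a minimizer over $U$. Let $\Gamma$ exceed the Lipschitz constants on $\Omega$, for $\|\cdot\|_\infty$, of $f_0$ and of the functions $f_0(\ub)+\mu_t^T\Theta\ub$, $t<k$. Then $\ub_t$ minimizes $\Lc(\cdot,\mu_t)$ over $\Omega$, and $f\ge\min_Uf_0\ge0$. Remark~\ref{rem_slater} with $\gamma=7c$ gives Assumption~\ref{asm_mult}.

\emph{The output.} Since $\|\Theta z_k\|_\infty\le c$, the point $z_k$ is feasible for the tightened problem. Thus $f'^*\le\frac{10}9\Lambda c$, and every acceptable plan costs less than $3\Lambda c$.

If $\hat\ub\notin U$ for one of the two signs, choose this sign and increase $\Gamma$ until $f(\hat\ub)\ge3\Lambda c$. Otherwise, linear independence gives $\hat\ub=\sum_{l<k}\lambda_lz_l$ with $\lambda\ge0$ and $\|\lambda\|_1\le1$. If $g(\hat\ub)\le0$, then \eqref{eq_l1} forces $\|\lambda\|_1\le1/2$, and so
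\[
f(\hat\ub)\ge(1-\|\lambda\|_1)\,a(0)\ge3\Lambda c .
\]
In every case the output is not acceptable.\cvd

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ such that, for every $\Theta\in\rr^{m\times n}$, every diagonal $\Sigma\succeq0$ and all $\Lambda,c>0$,
\[
\frac{\kappa}{C\ln^2(3m)}-1\ \le\ k^*\ \le\ C\kappa\,\ln\frac{3mL}c\,\ln\frac{3L}c .
\]
The upper bound is attained with inexact responses and without a Slater vector. The lower bound holds with exact responses and a given Slater vector.
\end{theorem}

\noindent\textbf{Proof:} The upper bound follows from Propositions~\ref{prop_feas} and~\ref{prop_upper}. For the lower bound, apply Proposition~\ref{prop_alt} with $k=k^*+1$ and
\begin{equation}\label{eq_eta}
\eta=42\,C_1c\sqrt{k\ell}.
\end{equation}
In case (b), the vectors $v_l/3$ satisfy \eqref{eq_l1}, which gives the contradiction $k^*\ge k$. Hence (a) holds. For $r=\lceil(42C_1^2\ell)^2k\rceil\ge12k$ we obtain
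\[
d_r(\Theta\Vc_r)\le d_{12k}(\Theta\Vc_k)\le42C_1^2\,c\,\ell\sqrt k\le c\sqrt r .
\]
Therefore $\kappa\le r\le C\ell^2(k^*+1)$.\cvd

\begin{remark}\label{rem_scope}
The theorem fixes $\Theta$ and takes the worst case over $f$ and $\tau$. Its upper bound applies to every instance of \eqref{eq_mpc} that satisfies Assumption~\ref{asm_mult}. The costs in the lower bound are piecewise quadratic and couple the subsystems, so a coordinator designed only for quadratic or separable costs might be faster. The theorem counts exchanges between the two layers. We do not bound the arithmetic cost of the integrals in \eqref{eq_center}. Since Proposition~\ref{prop_feas} holds for any centers in $\Mc$, errors in these integrals can delay termination but cannot produce an infeasible output.
\end{remark}

\subsection{Closed-loop behavior}

To keep the Slater margin from shrinking over time, we tighten progressively along the horizon, as in \cite{RPB,KMA}. Take $b_k=(1-k\gamma)\one$ in \eqref{eq_mpc}, with $0<\gamma<1/N$.

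\begin{assumption}\label{asm_term}
There is a gain $K$ such that $A_K=A+BK$ satisfies $A_K^TPA_K+Q+K^TRK\preceq P$, and $F_{\rm f}x\le\one$ implies
\[
\|Kx\|_\infty\le1,\qquad(F_x+F_uK)x\le(1-N\gamma)\one,\qquad F_{\rm f}A_Kx\le(1-\gamma)\one .
\]
At time $0$, a plan $\bar\ub_0\in\Omega$ with $g(\bar\ub_0)\le-\gamma\one$ is available.
\end{assumption}

Let $f_t$ be the cost function at time $t$. Fix $\varepsilon>0$ and $c=\varepsilon\gamma/(1+\varepsilon)$. At time $t$, run Algorithm~\ref{alg} with $\Lambda_t=f_t(\bar\ub_t)/(\gamma-c)$, unless $\Lambda_t=0$, in which case $\bar\ub_t$ is optimal. Following a suggestion in \cite{DKD}, let $\ub_t$ be the cheaper of the output and $\bar\ub_t$. Apply its first input, and form $\bar\ub_{t+1}$ by shifting $\ub_t$ and appending the terminal feedback.

\begin{proposition}
Under Assumption~\ref{asm_term}, the pair $(\kappa,E)$ and the bound \eqref{eq_kbar} computed at time $0$ are valid at all times. The constraints are always satisfied, $f_t(\ub_t)\le f_t^*+2\varepsilon f_t(\bar\ub_t)$ for all $t$, and the closed-loop trajectory obeys
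\[
\sum_{t\ge0}\big(x(t)^TQx(t)+u(t)^TRu(t)\big)\le f_0^*+2\varepsilon f_0(\bar\ub_0).
\]
In particular, $x(t)\to0$.
\end{proposition}

\noindent\textbf{Proof:} If $\ub_t$ is feasible, then Assumption~\ref{asm_term} and the choice of $b_k$ show that $\bar\ub_{t+1}$ has margin $\gamma$ in every coupled constraint, and that
\[
f_{t+1}(\bar\ub_{t+1})\le f_t(\ub_t)-x(t)^TQx(t)-u(t)^TRu(t).
\]
Hence $\Lambda_{t+1}\le\Lambda_t$. The set $\Vc_\kappa$ can only shrink, so \eqref{eq_E} remains true. This is the only property of $(\kappa,E)$ used in Propositions~\ref{prop_feas} and~\ref{prop_upper}, and they apply at every time by induction. The cost estimate follows from \eqref{eq_acc} and $\Lambda_tc=\varepsilon f_t(\bar\ub_t)$. Summing the displayed inequality and using $f_t(\ub_t)\le f_t(\bar\ub_t)$ completes the proof.\cvd

\section{Evaluation of the number of iterations}\label{sec_eval}

\subsection{Computing the count off-line}

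Exact widths are not needed to estimate $k^*$. The proof of Proposition~\ref{prop_alt} decides between its two cases by a local search over sets of rows of $\Theta$. With $\eta$ as in \eqref{eq_eta}, the search makes at most $6k(1+2\ln(L/c))$ moves. Finding a move, or verifying that there is none, takes at most $m$ convex programs in $n$ variables.

Let $\hat k$ be the first $k$ for which the search ends in case (a), as it must when $6k>m$. The proof of Theorem~\ref{thm_main} gives
\[
k^*\ge\hat k-1,\qquad\kappa\le C\ell^2\hat k .
\]
Thus polynomially many convex programs determine $k^*$ up to logarithmic factors.

\subsection{Bounds that hold for every plant}

We use the following theorem here and in the Appendix. Let $B_2$ denote the Euclidean unit ball.

\begin{theorem}[Carl and Pajor \cite{CP}]\label{thm_cp}
There is an absolute constant $C_0$ with the following property. If $H\in\rr^{m\times n}$ has rows of Euclidean norm at most $1$ and $r\ge1$ is an integer, then there is a subspace $F\subset\rr^m$ of codimension at most $r$ such that
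\[
\|H^T\zeta\|_2\le C_0\sqrt{\ln(1+m/r)/r}\ \|\zeta\|_1\qquad\text{for all }\zeta\in F .
\]
\end{theorem}

Since $\dist(y,F^\perp)=\max\{\zeta^Ty:\zeta\in F,\ \|\zeta\|_1\le1\}$, this implies
\begin{equation}\label{eq_cp}
d_r(HB_2)\le C_0\sqrt{\ell/r}.
\end{equation}

Definition \eqref{eq_kappa} gives $\kappa\le\lceil L^2/c^2\rceil$ and $\kappa\le\max\{1,\operatorname{rank}\Theta\}$, which are the orders of subgradient and cutting-plane methods. If $\Sigma\succ0$, then $\Vc_k\subset\sqrt{\Lambda c/k}\,\Sigma^{-1/2}B_2$, and \eqref{eq_cp} gives
\[
\kappa\le\Big\lceil\Big(C_0^2\,\ell\,\frac\Lambda c\,\max_j\Theta_j\Sigma^{-1}\Theta_j^T\Big)^{1/3}\Big\rceil .
\]
The exponent $1/3$ corresponds to smooth minimization over an $\ell_1$ ball, as studied in \cite{MBGM,Log}, and we do not claim it as new. Plant dynamics lead to smaller exponents.

\subsection{The effect of the relative degree}

Suppose that the mean of the scalar inputs of $M$ subsystems drives a shared single-input single-output system $(A_c,B_c,C_c)$ of relative degree $p\ge1$. A common storage is an example with $p=1$. Discretize this system by the forward Euler rule with step $1/N$, and put upper bounds on the output samples $p,\dots,N+p-1$. Let $\Sigma=\sigma I/(MN)$ with $\sigma\ge0$, which corresponds to a penalty on the mean square input.

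\begin{proposition}\label{prop_degree}
Put
\[
\kappa_0=\min\Big\{N,\ c^{-2/(2p+1)},\ \Big(\frac\Lambda{\sigma c}\Big)^{1/(2p+2)}\Big\},
\]
omitting the last term if $\sigma=0$. Then $\kappa_0/D\le\kappa\le D\sqrt\ell\,(\kappa_0+1)$ and $L\le\max\{c,D\}$, where $D$ depends only on $(A_c,B_c,C_c)$.
\end{proposition}

By Theorem~\ref{thm_main}, these exponents are optimal. For long horizons and up to logarithmic factors, a common storage needs $c^{-2/3}$ iterations for convex costs and $c^{-1/4}$ for strongly convex costs. For a double integrator the counts are $c^{-2/5}$ and $c^{-1/6}$. None of them depends on $M$.

\medskip
\noindent\textbf{Proof:} We let the value of $D$ change from line to line. Let $X$ be the $N\times N$ lower shift matrix and $T=(I-X)^{-1}/N$. The map from the mean input to the constrained samples is $T^p\varphi(XT)$, where
\[
\varphi(z)=C_cA_c^{p-1}(I-zA_c)^{-1}B_c,\qquad\varphi(0)\ne0 .
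\]
The row and column sums of the nonnegative matrix $(XT)^j$ are at most $1/j!$. The Taylor coefficients of $\varphi$ and $1/\varphi$ grow at most geometrically. Hence $\varphi(XT)$ and its inverse have induced $2$-norm and $\infty$-norm at most $D$. This also gives the bound on $L$.

Let $\rho_k=\min\{1,\sqrt{\Lambda c/(\sigma k)}\}$. The set of mean inputs of the elements of $\Vc_k$ contains $\rho_k[-1,1]^N$ and lies in $\rho_k\sqrt NB_2$. Therefore
\begin{equation}\label{eq_sandwich}
D^{-1}\rho_k\,T^p[-1,1]^N\subset\Theta\Vc_k\subset D\rho_k\sqrt N\,T^pB_2 .
\end{equation}

For an upper bound on the width, take $1\le b\le N$ and split the horizon into at most $b$ blocks of length at most $r=\lceil N/b\rceil$. On each block, the output of $T^p$ caused by inputs before the block is a polynomial in time of degree less than $p$. These outputs lie in a space of dimension at most $pb$. The rest of $T^p$ is block diagonal, with rows of Euclidean norm at most $N^{-p}r^{p-1/2}$. By \eqref{eq_cp},
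\[
d_{(p+1)b}(\sqrt N\,T^pB_2)\le D\sqrt\ell\,b^{-p}.
\]
The set $\sqrt N\,T^pB_2$ also lies in $[-1,1]^N$. It follows that $d_k(\Theta\Vc_k)\le D\sqrt\ell\,\rho_kk^{-p}$ for all $k\ge1$.

For a lower bound, suppose that $r=\lfloor N/((p+1)(k+1))\rfloor\ge1$. The input with generating polynomial $2^{-p}(1-z^r)^p(1+z+\dots+z^{r-1})$ is bounded by $1$. Under $T^p$ it produces the output $(2N)^{-p}(1+z+\dots+z^{r-1})^{p+1}$. Both are supported on the first $(p+1)r$ samples, and the output has a peak of height at least $(r/2N)^p/(p+1)$. Take $k+1$ disjoint translates.

Any subspace of dimension at most $k$ is orthogonal to some $\zeta$ that is supported on the $k+1$ peaks and has $\|\zeta\|_1=1$. Adding the translates with the signs of $\zeta$ gives an output whose distance from the subspace is at least the peak height. By \eqref{eq_sandwich}, $d_k(\Theta\Vc_k)\ge D^{-1}\rho_kk^{-p}$.

Finally,
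\[
\frac{\rho_kk^{-p}}{c\sqrt k}=\min\Big\{c^{-1}k^{-p-1/2},\ \sqrt{\frac\Lambda{\sigma c}}\,k^{-p-1}\Big\}.
\]
The claim follows from the two width estimates, \eqref{eq_kappa} and $\kappa\le N$.\cvd

\section{Conclusions}\label{sec_conc}

For every matrix of coupled constraints, one width condition determines, up to logarithmic factors, the number of price iterations needed for a feasible and nearly optimal plan. A coordinator built around a single off-line aggregation of the constraints attains this number, and no deterministic price coordinator for the same class of costs can improve on it by more than such factors. Open problems are the removal of the logarithms, an inexpensive replacement for the center \eqref{eq_center}, and the corresponding characterization for purely quadratic or separable costs.

\begin{thebibliography}{99}\small

\bibitem{DKD} M.~D. Doan, T.~Keviczky, and B.~De Schutter, ``A distributed optimization-based approach for hierarchical model predictive control of large-scale systems with coupled dynamics and constraints,'' arXiv:1109.1214, 2011.

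\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, ``Approximate primal solutions and rate analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19, 2009.

\bibitem{NN} I.~Necoara and V.~Nedelcu, ``Rate analysis of inexact dual first order methods: Application to distributed MPC for network systems,'' arXiv:1302.3129, 2013.

\bibitem{PB} P.~Patrinos and A.~Bemporad, ``An accelerated dual gradient-projection algorithm for embedded linear model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{GB} P.~Giselsson and S.~Boyd, ``Metric selection in fast dual forward--backward splitting,'' \emph{Automatica}, vol.~62, 2015.

\bibitem{GR} P.~Giselsson and A.~Rantzer, ``On feasibility, stability and performance in distributed model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{RPB} M.~Rubagotti, P.~Patrinos, and A.~Bemporad, ``Stabilizing linear model predictive control under inexact numerical optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

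\bibitem{KMA} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Distributed model predictive control---recursive feasibility under inexact dual optimization,'' \emph{Automatica}, vol.~102, 2019.

\bibitem{KY} P.~Klein and N.~E. Young, ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' arXiv:cs/0205046, 2002.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, 2015.

\bibitem{Sri} K.~Sridharan, ``Learning from an optimization viewpoint,'' arXiv:1204.4145, 2012.

\bibitem{BGMM} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina, ``The first-order oracle complexity of Lipschitz convex optimization in nondual settings,'' arXiv:2609.20687, 2026.

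\bibitem{MBGM} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina, ``Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization,'' arXiv:2609.21880, 2026.

\bibitem{Log} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh, ``The complexity of convex optimization with mismatched geometry,'' arXiv:2609.32910, 2026.

\bibitem{DW} G.~B. Dantzig and P.~Wolfe, ``Decomposition principle for linear programs,'' \emph{Oper. Res.}, vol.~8, 1960.

\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov, ``New variants of bundle methods,'' \emph{Math. Program.}, vol.~69, 1995.

\bibitem{Lan} G.~Lan, ``Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization,'' \emph{Math. Program.}, vol.~149, 2015.

\bibitem{CP} B.~Carl and A.~Pajor, ``Gelfand numbers of operators with values in a Hilbert space,'' \emph{Invent. Math.}, vol.~94, 1988.

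\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.

\bibitem{Gar} R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~39, 2002.

\bibitem{Mau} B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1, 1991.

\bibitem{Lew} D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol.~63, 1978.

\bibitem{CoP} M.~B. Cohen and R.~Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{47th ACM Symposium on Theory of Computing}, 2015.

\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov, ``The maximal-volume concept in approximation by low-rank matrices,'' \emph{Contemp. Math.}, vol.~280, 2001.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of the bound on the number of cuts (Lemma~\ref{lem_center})}\label{app_center}

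We use two standard facts. First, if $z$ has a log-concave density, then $\Pr\{a^T(z-\Ex z)\le0\}\ge1/e$ for every vector $a$ \cite{LV}. This is the estimate behind the center of gravity method. Second, the Pr\'ekopa--Leindler inequality \cite{Gar} states that nonnegative integrable functions with $h_0(\frac{z+z'}2)\ge\sqrt{h_1(z)h_2(z')}$ for all $z,z'$ satisfy $(\int h_0)^2\ge\int h_1\int h_2$. Our derivation of concentration from it follows \cite{Mau}.

\emph{A lower bound on $Z$.} Put $\theta=c/(64L)$. For $\mu\in\Mc$ we have $\theta|y_i^T(\mu-\mu^\circ)|\le1/2$. Hence every $V_i$ contains $\mu^\circ+\theta(\Mc-\mu^\circ)$ and has nonempty interior. Since $0\le\omega\le\ell$,
\begin{equation}\label{eq_Z}
Z(V_T)\ge e^{-\chi\ell}\,\theta^\kappa\operatorname{vol}(\Pi\Mc)\ge e^{-\chi\ell}\,\theta^\kappa Z(V_0).
\end{equation}

\emph{Concentration outside the aggregates.} Consider one cut, and write $V,V^+,\nu,y$ for $V_i,V_{i+1},\nu_i,y_i$. By strong convexity of $\omega$,
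\begin{equation}\label{eq_mid}
\psi_V\Big(\frac{z+z'}2\Big)\le\frac{\psi_V(z)+\psi_V(z')}2-\frac\chi8\|\mu_V(z)-\mu_V(z')\|_1^2 .
\end{equation}
The function $\psi_V$ is convex, being a partial minimum of a convex function. By \eqref{eq_mid}, $\mu_V$ is continuous on the relative interior of $\Pi V$.

Let $z$ have the log-concave density $e^{-\psi_V}/Z(V)$ on $\Pi V$. Write $y=a+b$ with $a\in E$ and $\|b\|_\infty\le d$, and put $X(z)=b^T\mu_V(z)$. Then
\begin{equation}\label{eq_split}
y^T(\mu_V(z)-\nu)=a^T(z-\Ex z)+X(z)-\Ex X .
\end{equation}
Suppose that the values of $X$ on two measurable sets $A_1$ and $A_2$ differ by at least $t$. Apply the Pr\'ekopa--Leindler inequality to the restrictions of $e^{-\psi_V}$ to these sets, with $h_0=e^{-\psi_V-\chi t^2/(8d^2)}$. By \eqref{eq_mid}, this gives
\[
\Pr(A_1)\Pr(A_2)\le e^{-\chi t^2/(4d^2)} .
\]
So $X$ deviates from its median by at least $t$ with probability at most $4e^{-\chi t^2/(4d^2)}$. Integration gives $\operatorname{Var}X\le16d^2/\chi=1/160$. By Chebyshev's inequality, $\Pr\{X-\Ex X>1/4\}\le1/10$.

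\emph{The effect of the cut.} By \eqref{eq_split}, we have $y^T(\mu_V(z)-\nu)\le1/4$ with probability at least $1/e-1/10>1/4$. For such a $z$, every $\mu\in V^+$ with $\Pi\mu=z$ satisfies
\[
b^T(\mu-\mu_V(z))=y^T(\mu-\mu_V(z))\ge1/4 ,
\]
and hence $\|\mu-\mu_V(z)\|_1\ge1/(4d)$. By strong convexity and the minimality of $\mu_V(z)$, either $z\notin\Pi V^+$ or
\[
\psi_{V^+}(z)\ge\psi_V(z)+\frac\chi{32d^2}=\psi_V(z)+80 .
\]
At all other points of $\Pi V^+$ we have $\psi_{V^+}\ge\psi_V$. Therefore
\[
Z(V^+)\le\big(\tfrac34+\tfrac14e^{-80}\big)Z(V)\le\tfrac45Z(V).
\]
Together with \eqref{eq_Z}, this yields $T\ln(5/4)\le\chi\ell+\kappa\ln(64L/c)$. Since $\chi$ is a constant multiple of $\kappa$, the lemma follows.\cvd

\subsection{Proof of the alternative (Proposition~\ref{prop_alt})}\label{app_alt}

We select rows by a volume criterion, in the spirit of \cite{GT}. The volume is measured with weights that adapt to the selected rows. They are a version, bounded from below, of the $\ell_1$ Lewis weights \cite{Lew,CoP}. The key fact is that selecting one more row changes these weights by at most $1$ in total.

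\subsubsection*{Step 1: The weights}

Put $s=6k$ and $\underline w_i=sk\Sigma_{ii}/(\Lambda c)+1/n$. For $w\ge\underline w$, write $W=\operatorname{diag}(w)$. By \eqref{eq_kappa},
\begin{equation}\label{eq_VW}
v\in\Vc_k\ \Rightarrow\ \sum_i\underline w_iv_i^2\le s+1,\qquad\quad
v\in\Omega,\ \|v\|_W^2\le s\ \Rightarrow\ v\in\Vc_k .
\end{equation}
Call a set $S$ of row indices \emph{independent} if the submatrix $\Theta_S$ has full row rank. The empty set is allowed, with determinant $1$. For independent $S$ define
\begin{equation}\label{eq_Phi}
G_S(w)=\Theta_SW^{-1}\Theta_S^T,\qquad
\Phi(S)=\min_{w\ge\underline w}\Big\{\ln\det G_S(w)+\sum_iw_i\Big\}.
\end{equation}
The objective is convex in $w$ by the Cauchy--Binet formula, and it tends to infinity with $\|w\|$. Let $w^S$ be a minimizer.

With $a_i$ the $i$th column of $\Theta_S$, put
\[
r_i(S,w)=a_i^TG_S(w)^{-1}a_i=\max\{\xi_i^2:\ \xi\text{ in the row space of }\Theta_S,\ \|\xi\|_{W^{-1}}\le1\}.
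\]
This quantity is nondecreasing in $S$ and in $w$, and homogeneous of degree one in $w$. A trace computation gives $\sum_ir_i(S,w)/w_i=|S|$. The $i$th partial derivative of the objective in \eqref{eq_Phi} is $1-r_i(S,w)/w_i^2$. Hence
\begin{equation}\label{eq_kkt}
r_i(S,w^S)\le(w_i^S)^2,\quad\text{with equality if }w_i^S>\underline w_i .
\end{equation}
In particular,
\begin{equation}\label{eq_mass}
\sum_i(w_i^S-\underline w_i)\le\sum_ir_i(S,w^S)/w_i^S=|S| .
\end{equation}

\begin{lemma}\label{lem_w}
Let $j\notin S$, let $S'=S\cup\{j\}$ be independent, and write $w=w^S$ and $w'=w^{S'}$. Let $\rho(S,j)$ be the distance from $\Theta_j$ to the row space of $\Theta_S$ in the norm $\|\cdot\|_{W'^{-1}}$. Then
\[
w\le w',\qquad\sum_i(w_i'-w_i)\le1,\qquad0\le\Phi(S')-\Phi(S)-\ln\rho(S,j)^2\le1 .
\]
\end{lemma}

\noindent\textbf{Proof:} Suppose that $t=\max_iw_i/w_i'>1$. At a maximizing index we have $w_i>\underline w_i$, so \eqref{eq_kkt} gives
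\[
t^2w_i'^2=w_i^2=r_i(S,w)\le r_i(S',tw')=t\,r_i(S',w')\le t\,w_i'^2 .
\]
This is impossible. Hence $w\le w'$.

Put $\pi_i=r_i(S,w)/w_i$ and $\pi_i'=r_i(S',w')/w_i'$. If $w_i'=w_i$, then $\pi_i'\ge\pi_i$ by monotonicity. If $w_i'>w_i$, then \eqref{eq_kkt} gives $\pi_i'=w_i'$ and $\pi_i\le w_i$. In both cases $w_i'-w_i\le\pi_i'-\pi_i$. The right-hand sides sum to $|S'|-|S|=1$.

Finally, the Gram determinants satisfy $\det G_{S'}(w')=\rho(S,j)^2\det G_S(w')$. Thus
\[
\Phi(S')-\ln\rho(S,j)^2=\ln\det G_S(w')+\sum_iw_i' .
\]
The right-hand side is at least $\Phi(S)$ by definition. It is at most $\Phi(S)+1$, because $G_S(w')\preceq G_S(w)$ and $\sum_iw_i'\le\sum_iw_i+1$.\cvd

\subsubsection*{Step 2: The local search}

Start from $S=\emptyset$. Add or delete one row, keeping $S$ independent and $|S|\le s$, whenever this raises $\Phi(S)-|S|\ln\eta^2$ by more than $1$.

To count the moves, insert $w_i=\underline w_i+\sum_{j\in S}|\Theta_{ji}|/L$ in \eqref{eq_Phi}. The diagonal entries of $G_S(w)$ are then at most $L^2$, so Hadamard's inequality gives
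\[
\Phi(S)\le\Phi(\emptyset)+|S|(1+\ln L^2).
\]
The search therefore stops after at most $s(1+2\max\{0,\ln(L/\eta)\})$ moves. Let $S$ be the final set, and write $w=w^S$ and $G=G_S(w)$.

\subsubsection*{Step 3: If $|S|<s$, then (a) holds}

Consider a row $\Theta_j$ outside the row space of $\Theta_S$, and put $w'=w^{S\cup\{j\}}$. Since this row cannot be added, Lemma~\ref{lem_w} gives $\rho(S,j)\le\sqrt e\,\eta\le2\eta$. So $\Theta_j$ differs from an element of the row space by a vector $\xi$ with $\|\xi\|_{W'^{-1}}\le2\eta$.

Split $\xi=\xi'+\xi''$, with $\xi_i'=\xi_iw_i/w_i'$. By Lemma~\ref{lem_w} and the Cauchy--Schwarz inequality,
\[
\|\xi'\|_{W^{-1}}\le2\eta,\qquad
\|\xi''\|_1\le2\eta\Big(\sum_i\frac{(w_i'-w_i)^2}{w_i'}\Big)^{1/2}\le2\eta .
\]
For rows inside the row space, take $\xi'=\xi''=0$. We obtain $\Theta=\Theta^0+\Theta^1+\Theta^2$, where $\Theta^0$ has rank less than $s$, the rows of $\Theta^1W^{-1/2}$ have Euclidean norm at most $2\eta$, and the rows of $\Theta^2$ have $\ell_1$ norm at most $2\eta$.

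By \eqref{eq_VW} and \eqref{eq_mass}, every $v\in\Vc_k$ satisfies $\|v\|_W^2\le|S|+s+1\le2s$. Hence \eqref{eq_cp} gives
\[
d_s(\Theta^1\Vc_k)\le2\eta\sqrt{2s}\,C_0\sqrt{\ell/s}\le3C_0\eta\sqrt\ell .
\]
Add the range of $\Theta^0$ to the approximating subspace. Since $\|\Theta^2v\|_\infty\le2\eta$ on $\Omega$, we get $d_{2s}(\Theta\Vc_k)\le3C_0\eta\sqrt\ell+2\eta$. This is (a).

\subsubsection*{Step 4: If $|S|=s$, then (b) holds}

No row can be deleted, so Lemma~\ref{lem_w} gives $\rho(S\setminus\{j\},j)\ge\eta/e$ for every $j\in S$. These distances are measured with the weights $w$, and therefore
\[
(G^{-1})_{jj}=\rho(S\setminus\{j\},j)^{-2}\le e^2/\eta^2 .
\]
By considering the trace, we see that at least $s/2=3k$ eigenvalues of $G^{-1}$ are at most $16/\eta^2$.

Intersect the span of the corresponding eigenvectors with the hyperplane $\one^T\zeta=0$ and with the subspace of Theorem~\ref{thm_cp} for $H=I_s$ and $r=k$. The intersection has dimension at least $2k-1$. Let $F$ be a $k$-dimensional subspace of it. For $\zeta\in F$,
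\begin{equation}\label{eq_F}
\Big\|\frac\eta4G^{-1/2}\zeta\Big\|_2\le\|\zeta\|_2,\qquad
\max_j\zeta_j\ge\frac{\|\zeta\|_1}{2s}\ge\frac{\|\zeta\|_2}{17C_0\sqrt k}.
\end{equation}

It remains to realize a scaled orthogonal basis of $F$ by inputs in $\Vc_k$. Put $J=W^{-1}\Theta_S^TG^{-1/2}$, with rows $J_i$. By the definition of $G$ and \eqref{eq_kkt},
\begin{equation}\label{eq_J}
J^TWJ=I,\quad\Theta_SJ=G^{1/2},\quad\Theta_SJJ^TW=\Theta_S,\quad\|J_i\|_2\le1,\quad\sum_iw_i\|J_i\|_2^2=s .
\end{equation}
Let $\zeta_1,\dots,\zeta_k$ be a uniformly random orthogonal basis of $F$ with $\|\zeta_l\|_2=\sqrt k$, and put $x_l=\frac\eta4JG^{-1/2}\zeta_l$. Then $\Theta_Sx_l=\frac\eta4\zeta_l$ and $\|x_l\|_W\le\sqrt k$.

By \eqref{eq_F}, the coordinate $x_{l,i}$ is a linear form in $\zeta_l$ of norm at most $\|J_i\|_2$. Its even moments are at most those of a centered Gaussian variable with variance $\|J_i\|_2^2$. Indeed, a standard Gaussian vector in $F$ is distributed as $\zeta_l$ times an independent scalar of mean square $1$, and Jensen's inequality applies.

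Let $a=\lceil\log_2(ks)\rceil$ and $t=\sqrt{4a+2}$, and let $\bar x_l$ be obtained by clipping the coordinates of $x_l$ to $[-t,t]$. Then
\[
\Ex(x_{l,i}-\bar x_{l,i})^2\le t^{-2a}\,\Ex x_{l,i}^{2a+2}\le t^{-2a}(2a+1)^a\|J_i\|_2^{2a+2}\le2^{-a}\|J_i\|_2^2 .
\]
By \eqref{eq_J}, $\Ex\sum_l\|x_l-\bar x_l\|_W^2\le ks\,2^{-a}\le1$. Fix a basis for which this sum is at most $1$.

We cancel the effect of the clipping on the selected rows by setting
\[
\tilde v_l=\bar x_l+JJ^TW(x_l-\bar x_l).
\]
We have $\|J^TW(x_l-\bar x_l)\|_2\le\|x_l-\bar x_l\|_W\le1$. Therefore \eqref{eq_J} gives
\[
\Theta_S\tilde v_l=\frac\eta4\zeta_l,\qquad\|\tilde v_l\|_\infty\le t+1,\qquad\|\tilde v_l\|_W\le\sqrt k+1\le\sqrt s .
\]
By \eqref{eq_VW}, the vectors $v_l=\tilde v_l/(t+1)$ belong to $\Vc_k$. Since $\|\sum_l\lambda_l\zeta_l\|_2=\sqrt k\,\|\lambda\|_2\ge\|\lambda\|_1$, the second part of \eqref{eq_F} yields
\[
\max_{j\in S}\ \Theta_j\sum_l\lambda_lv_l\ \ge\ \frac{\eta\,\|\lambda\|_1}{68\,C_0(t+1)\sqrt k}.
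\]
Finally, $ks\le m^2$, so $t+1\le C\sqrt\ell$. This is (b).\cvd

\end{document}
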